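# A Derivative-Free Proof of the Initial Convexity Conditions for Graduated Nonconvexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nikolova, Idier, and Mohammad-Djafari studied least-squares energies regularized by the Blake–Zisserman relaxation of the truncated quadratic. They showed that such an energy is convex below an explicit value of the relaxation parameter if the observation operator is injective, and is never convex if the operator annihilates a nonconstant object. We deduce both statements, with the same constant, from one identity between quadratic polynomials. The proof uses no derivative and no worst-case image, and it applies to any nonzero difference matrix. A separate short argument gives the finite classification bound of the same authors.**

***Index Terms*—GNC optimization, ill-posed inverse problems, truncated quadratic, weak convexity.**

## I. Introduction

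### A. Background

A signal or an image $x\in\mathbb R^M$ is to be recovered from noisy linear data $y=\mathcal Ax+n$. To preserve edges, one may penalize the differences between neighboring samples by the truncated quadratic $\min(\lambda^2t^2,\alpha)$, at the price of a nonconvex energy. The *graduated nonconvexity* (GNC) method of Blake and Zisserman [1] approaches this energy through relaxed energies $\mathcal E_c$, $c>0$, the first of which should be convex.

The main result of Nikolova, Idier, and Mohammad-Djafari [7, Theorems 2 and 3] says when such a start is available. Let $\mathcal D$ be the difference operator of the lattice, $\mu_{\min}$ the least eigenvalue of $\mathcal A^T\mathcal A$, and $\nu_{\max}$ the greatest eigenvalue of $\mathcal D^T\mathcal D$. The result has two parts.

(C1) If $\mu_{\min}>0$ and $c\le 2\mu_{\min}/\nu_{\max}$, then $\mathcal E_c$ is convex on $\mathbb R^M$.

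(C2) If $\ker\mathcal A$ contains a nonconstant object, then for every $c>0$ there is a point near which $\mathcal E_c$ is strictly concave in some direction.

The proof in [7] computes the Hessian entry by entry. A first lemma identifies the objects of maximal concavity, and a second one constructs such an object on the lattice. The energy is treated as twice differentiable, although its second derivatives jump.

Later work shortens the route to (C1). The Hessian can be kept in factored form, as in Parekh and Selesnick [8, Theorem 1] and Melnyk and Neumayer [5, Lemma 6.2.1]. Both arguments work with $C^2$ functions. The shortest argument known to us that covers the present potential is that of Goujon, Neumayer, and Unser [4, Lemma 3.1 and Proposition 3.2]. There, one checks that the potential has a Lipschitz derivative, bounds its second derivative almost everywhere, integrates the bound, and applies the monotone-gradient criterion. This shows that the potential becomes convex when $ct^2/2$ is added. The added squares are then subtracted from the data term.

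The closest precedent for our treatment of (C2) is due to Selesnick and Bayram [9, Lemma 3], who restrict a bivariate energy to the line spanned by an eigenvector. They use the concavity of their potential next to the origin, where the present potential is convex.

### B. Content of the Paper

Section II fixes the notation. Section III proves (C1) and (C2) from a single formula for the potential (Lemma 1). We keep the addition and subtraction of squares from [4] and the restriction to a line from [9]. The simplification lies in the remaining steps. For (C1), the formula displays the corrected potential as a sum of convex terms, which replaces all the differential calculus. For (C2), it displays the energy along a null vector as a sum of concave terms, which replaces the Hessian and the construction of a worst case.

Section IV treats the classification bound [7, Proposition 2], which has the longest proof in [7]. Our proof of it is in the Appendix. Section V concludes. None of the proofs relies on a cited result.

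## II. The Relaxed Energy

Fix $\alpha,\lambda,c>0$ and put

$$
k=\lambda^2+\frac c2,\qquad q=\frac{\sqrt\alpha}{\lambda}\sqrt{\frac{c}{2k}},\qquad r=\frac{\sqrt\alpha}{\lambda}\sqrt{\frac{2k}{c}} .
$$

The numbers $q<r$ are the thresholds $q_c,r_c$ of [7, eq. (10)]. They satisfy

$$
cr=2kq,\qquad \alpha=\lambda^2qr. \tag{1}
$$

The relaxed potential and the relaxed energy are

$$
\phi_c(t)=\begin{cases}\lambda^2t^2, & |t|<q,\\ \alpha-\frac c2(r-|t|)^2, & q\le |t|<r,\\ \alpha, & |t|\ge r,\end{cases} \tag{2}
$$

$$
\mathcal E_c(x)=\|\mathcal Ax-y\|^2+\sum_e\phi_c\big((\mathcal Dx)_e\big), \tag{3}
$$

where $\mathcal A=[a_1,\dots,a_M]\in\mathbb R^{N\times M}$ and $y\in\mathbb R^N$ are arbitrary.

The entries of $\mathcal Dx$ are called *transitions*. In [7] they are the differences $x_i-x_j$ between neighboring sites, so that $\mathcal Dx=0$ only for constant $x$. Throughout Section III, $\mathcal D$ may be any nonzero real matrix with $M$ columns.

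We write $u_+^2=(\max\{u,0\})^2$, which is a convex function of $u$.

## III. Conditions for Initial Convexity

### A. A Single Formula for the Potential

*Lemma 1—Sum of Truncated Squares:* For every $t>-q$,

$$
\phi_c(t)=\alpha-\frac c2\,(r-t)_+^2+k\,(q-t)_+^2 . \tag{4}
$$

*Proof:* For $t\ge q$, this is the definition (2). For $|t|<q$, the right-hand side is

$$
\Big(k-\frac c2\Big)t^2+(cr-2kq)\,t+\Big(\alpha-\frac c2r^2+kq^2\Big).
$$

By (1), the three coefficients are $\lambda^2$, $0$, and $(\lambda^2-k+\frac c2)\,qr=0$. △

### B. The Well-Posed Case

*Theorem 1—Convexity:* The energy $\mathcal E_c$ is convex on $\mathbb R^M$ whenever

$$
c\,\|\mathcal Dx\|^2\le 2\,\|\mathcal Ax\|^2\qquad\text{for all }x\in\mathbb R^M. \tag{5}
$$

In particular, it is convex if $c\le2\mu_{\min}/\nu_{\max}$.

*Proof:* Let $g(t)=\phi_c(t)+\frac c2t^2$. Substituting $(r-t)_+^2=(r-t)^2-(t-r)_+^2$ in (4) gives

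$$
g(t)=\Big(\alpha-\frac c2r^2+crt\Big)+\frac c2\,(t-r)_+^2+k\,(q-t)_+^2,\qquad t>-q. \tag{6}
$$

All three terms are convex. Hence the even function $g$ is convex on the overlapping intervals $(-q,\infty)$ and $(-\infty,q)$, and therefore on $\mathbb R$. Now

$$
\mathcal E_c(x)=\Big[\|\mathcal Ax-y\|^2-\frac c2\|\mathcal Dx\|^2\Big]+\sum_e g\big((\mathcal Dx)_e\big), \tag{7}
$$

and the quadratic function in brackets is convex by (5). Finally, $c\nu_{\max}\le2\mu_{\min}$ implies (5), because $\|\mathcal Dx\|^2\le\nu_{\max}\|x\|^2$ and $\mu_{\min}\|x\|^2\le\|\mathcal Ax\|^2$. △

This proves (C1), including the case of equality.

*Remark 1—Strict Convexity and Double Relaxation:* If $c<2\mu_{\min}/\nu_{\max}$, the bracket in (7) is strictly convex, and so is $\mathcal E_c$. Equation (7) also shows that the doubly relaxed energy $\mathcal E_c(x)+a\|\mathcal Dx\|^2$ of [7, Section VI] is convex for every $\mathcal A$ when $a\ge c/2$.

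*Remark 2—The Scalar Step:* Writing a spline with truncated powers, as in (4), is classical [3]. Formula (6) says that two parabolas are joined by their common tangent, which is the picture behind quadratic envelopes [2].

Every proof of (C1) must establish the convexity of $g$, because this is the two-pixel case of (C1). Indeed, for $\mathcal A=\sqrt c\,I$, $\mathcal D=[-1,1]$, and $y=0$, we have $c=2\mu_{\min}/\nu_{\max}$ and $\mathcal E_c(-t/2,t/2)=g(t)$.

### C. The Ill-Posed Case

*Theorem 2—Nonconvexity:* Suppose that $\mathcal Av=0$ and $\mathcal Dv\ne0$. Scale $v$ so that the smallest nonzero number among the $u_e=|(\mathcal Dv)_e|$ is $1$. Then, for every $c>0$ and every $y$, the function $s\mapsto\mathcal E_c(sv)$ is strictly concave on $[q,r]$.

*Proof:* For $s\ge q$, each nonzero transition of $sv$ has modulus $su_e\ge q$. Since $\phi_c$ is even and $\phi_c(0)=0$, formula (4) gives

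$$
\mathcal E_c(sv)=\|y\|^2+\sum_{e:\,u_e\ne0}\Big[\alpha-\frac c2\,(r-su_e)_+^2\Big].
$$

Each term is concave in $s$, and a term with $u_e=1$ is strictly concave on $[q,r]$. △

On the lattice, $\mathcal Dv\ne0$ means that $v$ is not constant, so (C2) is proved. The Hessian form of the conclusion, used in [7], follows as well. For all but finitely many $s\in(q,r)$, no transition of $sv$ equals $\pm q$ or $\pm r$. Then $\mathcal E_c$ is a quadratic polynomial near $sv$, and strict concavity gives $v^T\mathcal E_c''(sv)\,v<0$.

*Remark 3—Exact Alternative:* Some $\mathcal E_c$ is convex if and only if $\ker\mathcal A\subseteq\ker\mathcal D$. Necessity is Theorem 2. Conversely, the inclusion gives $\mathcal D=B\mathcal A$ for some matrix $B$, and then (5) holds for $c\le2/\|B\|^2$.

*Remark 4—Larger Neighborhoods:* The proof of (C2) in [7] needs an object whose transitions all have modulus in $[q,r)$. With eight neighbors and $c\ge\lambda^2$, no such image exists. The four pixels of a $2\times2$ block are mutual neighbors, so two of them would differ by at least $3q\ge r$. Theorem 2 applies to this case unchanged.

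## IV. Classification of the Minimizers

Let $\mathcal D$ now list the differences between neighbors in any neighborhood system, each pair once, and let $d_i$ be the number of neighbors of site $i$. Following [7], a transition $t$ is *undetermined* if $q\le|t|<r$, and an object with no undetermined transition is *classified*. The stopping rule of [7] relies on all local minimizers being classified once $c$ exceeds a finite bound that depends neither on $y$ nor on $\alpha$.

*Proposition 1—One-Pixel Bound:* Every local minimizer of $\mathcal E_c$ is classified if

$$
c>\zeta=2\max_i\big\{\|a_i\|^2+(d_i-1)\lambda^2\big\}. \tag{8}
$$

The proof uses the second-order test of [7]. See [6] for a broader study of the values that transitions avoid at minimizers, and [10] for related column-norm thresholds in sparse recovery.

What changes is the test direction. In [7], the energy is first rewritten with the transitions as coordinates, separately for signals and for images. Moving a single pixel makes this change of variables unnecessary. For an $m\times n$ image with four neighbors, (8) gives $\zeta\le2\max_i\|a_i\|^2+6\lambda^2$, whereas the bound in [7] contains the term $4\lambda^2(m+n)$.

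## V. Concluding Remarks

Both initial convexity statements of [7] follow from (4), which is checked by comparing three coefficients. Beyond that identity, the proofs use only elementary properties of convex functions and the eigenvalue bounds for a quadratic form.

For (C1) alone, the argument of [4] was already short, and the gain is limited to its scalar step: an explicit sum of convex terms replaces the smoothness check and the calculus. In exchange, our argument is specific to the potential (2). For (C2) and the classification bound, the auxiliary constructions of [7] disappear, and with them the dependence on the shape of the lattice.

## Appendix

*Proof of Proposition 1—One-Pixel Bound:* By (4) and evenness, $\phi_c$ is continuously differentiable, and hence so is $\mathcal E_c$.

Let $x$ be a local minimizer with an undetermined transition $(\mathcal Dx)_e$. Take any $v$ with $|(\mathcal Dv)_e|=1$, and choose its sign so that $(\mathcal Dv)_e$ has the sign of $(\mathcal Dx)_e$. For small $s\ge0$, each transition of $x+sv$ stays in one closed interval on which $\phi_c$ is a polynomial of degree at most two. The coefficient of $t^2$ in that polynomial is at most $\lambda^2$, and it equals $-c/2$ for the transition $e$. Therefore, for small $s\ge0$,

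$$
\mathcal E_c(x+sv)=\mathcal E_c(x)+\beta s+\gamma s^2,\qquad
\gamma\le\|\mathcal Av\|^2-\frac c2+\lambda^2\sum_{f\ne e}(\mathcal Dv)_f^2 .
$$

Since $x$ is a local minimizer of a differentiable function, $\beta=0$, and then $\gamma\ge0$. Thus

$$
c\le2\|\mathcal Av\|^2+2\lambda^2\sum_{f\ne e}(\mathcal Dv)_f^2. \tag{9}
$$

Take for $\pm v$ the indicator of one site $i$ of the pair $e$. Then (9) reads $c\le2\|a_i\|^2+2(d_i-1)\lambda^2\le\zeta$, contrary to (8). △

The $\lambda$-independent bound of [7] for signals is also contained in (9). For $e=\{i,i+1\}$, take for $\pm v$ the indicator of $\{1,\dots,i\}$ minus the constant $i/M$. The sum in (9) vanishes, so all local minimizers are classified when

$$
c>2\max_{i<M}\Big\|\sum_{j\le i}a_j-\frac iM\sum_{j\le M}a_j\Big\|^2 .
$$
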